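# SOLVING STATE- AND CONTROL-CONSTRAINED ELLIPTIC AND PARABOLIC CONTROL PROBLEMS WITH MEASURABLE COEFFICIENTS TO MESH ACCURACY IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite element discretizations of linear-quadratic control problems with a Tikhonov term, finite control bounds and pointwise state constraints. The state equation is a coercive elliptic or parabolic system with bounded measurable coefficients, in any dimension $n\ge2$. The mesh is quasi-uniform, the time step is at least $h^2$, and the discrete multipliers are assumed to be bounded, as they are under a uniform Slater condition. We prove that a randomized algorithm computes the discrete optimal control with $L^2$-error $\varepsilon$ and constraint violation $\varepsilon^2$ in $n_h(1+h^2/\varepsilon^2)$ real operations, up to logarithmic factors, where $n_h$ is the number of unknowns. For $\varepsilon=h$ the work is nearly linear. No maximum principle, regularity of the bounds or information on the active sets is needed. A local counterpart is proved for semilinear elliptic equations in dimensions two and three, assuming constant control bounds, a uniformly convergent discretization and a second-order sufficient condition for every multiplier.

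**Mathematics Subject Classification.** 49M25, 49K20, 65K10, 65Y20.

**Keywords and phrases.** Optimal control, pointwise state constraints, measurable coefficients, randomized algorithms, computational complexity.

## 1. Introduction

This paper is concerned with the cost of solving discretized control problems in which both the control and the state are constrained pointwise. The discrete state equation can be solved with a work almost proportional to its number of unknowns, however rough its coefficients are. We ask whether the same is true of the control problem.

Casas and Tröltzsch [7] prepared the numerical analysis of such problems by studying second-order conditions, the $H^1$-regularity of optimal controls and the uniqueness of multipliers. Much of their theory allows rough coefficients and an arbitrary compact constraint set. They named the convergence analysis of algorithms among the unsettled questions. Discretization errors are estimated, for regular data, in [6,10,15].

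Less is known about the solution of the discrete problems. Mesh-dependent iteration counts of active set methods are investigated in [18], and preconditioners for the linear systems of Newton-type methods in [1,20]. Without control bounds, the elliptic problem is a fourth-order variational inequality. For the planar case, Park [19] analyzed a two-level Schwarz method whose rate depends on the ratio of the two mesh sizes. If the control-to-state map is bounded from $L^2$ to $L^\infty$, accelerated dual gradient methods [16] reach the error $\varepsilon$ after about $1/\varepsilon$ solutions of the state equation. For linear programs with the sparsity of a two- or three-dimensional mesh, the interior point method of [11] needs about $n_h^{3/2}$ or $n_h^{11/6}$ operations, with a logarithmic dependence on the tolerance. Nearly linear time is achieved in [8] for the energy of a graph Laplacian under bounds on the unknowns. This does not cover simultaneous bounds on a function and on its image under the differential operator.

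We prove that the error $\varepsilon=h$ can be reached with $n_h$ operations, up to logarithmic factors (Theorem 2.1). This is the natural tolerance, since piecewise constant controls do not approximate a nonconstant $H^1$-function to higher order. The theorem concerns linear-quadratic problems with a positive Tikhonov parameter, finite control bounds and bounded multipliers, on quasi-uniform meshes with time step at least $h^2$. Its proof uses only energy estimates for the equation. Therefore it applies to elliptic and parabolic systems with nonsymmetric measurable coefficients in every dimension $n\ge2$, and the bounds may change arbitrarily from node to node.

In the last section we return to the semilinear problem of [7], with constant control bounds and bounds on the state itself. We show that the second-order condition of that paper, if it holds for every multiplier, gives the same operation count near a local solution, provided that the discretization converges uniformly.

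Several tools are borrowed. The inner iteration belongs to the family of randomized methods for matrix games of [5,9,13], with a variance correction in the spirit of [3,9]. Constant-factor approximations of residual problems are used in [8], and the outer iteration is the prox-linear method; see [12]. Section 3 gives a variant of the known compressed representations of solution operators [4,17,21], computed by random probing as in [14]. Our contribution is a way to run the game, and to recover its averaged control, without ever sweeping over the mesh during the iteration. The costs of sampling and of updating the constraint weights both turn out to be of order $n_h$ when $\varepsilon=h$.

These are complexity results for a given discretization. The powers of the logarithms are large, and no claim of practical efficiency is made.

## 2. The discrete control problem

Let $\Omega$ be a polyhedral Lipschitz domain with $\bar\Omega\subset(0,1)^n$, $n\ge2$, and boundary $\Gamma$. We consider a quasi-uniform family of simplicial meshes of size $h\le1$. In the *parabolic case* we put $\vartheta=1$ and divide the time interval $(0,1)$ into steps of length $\tau\ge h^2$. In the *elliptic case* we put $\vartheta=0$ and use one step of length $\tau=1$.

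Functions have values in $\mathbb R^m$ and are constant in time on each step. The space $Y_h$ consists of those whose values $y^j$ on the steps are continuous, piecewise linear and zero on $\Gamma$. The space $U_h$ consists of the piecewise constant ones. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega\times(0,1))$, and add the subscript $\Omega$ for those of $L^2(\Omega)$. We set
$$n_h=h^{-n}\tau^{-1},\qquad \kappa=h^2n_h\ge1 .$$
Thus $n_h$ is comparable to the number of unknowns. The state $y=Su\in Y_h$ is defined by $y^0=0$ and
$$B(y,z):=\sum_j\big[\vartheta(y^j-y^{j-1},z^j)_\Omega+\tau a_j(y^j,z^j)\big]=(u,z)\qquad\forall z\in Y_h. \tag{2.1}$$
The control problem is
$$(\mathrm P_h)\quad\begin{cases}\min J_h(u)=\frac12\|Su-y_d\|^2+\frac N2\|u\|^2,\\ u\in U_h,\quad\alpha\le u\le\beta,\\ \gamma_i\cdot(Su)(\xi_i)\le b_i\quad\forall i\in I,\end{cases}$$
where each $\xi_i$ consists of a point of $\bar\Omega$ and a time step. Our assumptions are the following.

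**(A1)** $a_j(y,z)=\int_\Omega\mathcal A_j(x)(\nabla y,y)\cdot(\nabla z,z)\,dx$, with measurable matrices $\mathcal A_j$ bounded by $C_0$. There is $\lambda_A>0$ with $a_j(y,y)\ge\lambda_A\|\nabla y\|_\Omega^2$ on $H_0^1(\Omega)^m$. The element matrices are given.

**(A2)** $N>0$, $y_d\in Y_h$ and $\alpha,\beta\in U_h$, with $\alpha\le\beta$ and $\|y_d\|,\|\alpha\|_\infty,\|\beta\|_\infty\le C_0$. Each space-time element carries at most $C_0$ constraints. The $\gamma_i$ belong to a set of at most $C_0$ vectors of length at most one. The $b_i$ are arbitrary real numbers.

**(A3)** $(\mathrm P_h)$ is feasible, and its solution $\bar u_h$ has multipliers $\mu_i\ge0$ for the state constraints with $\sum_i\mu_i\le M-1$.

If a control $u_0$ between $\alpha$ and $\beta$ satisfies all state constraints with margin $s_0>0$, then (A3) holds with $M=1+J_h(u_0)/s_0$.

**Example.** The assumptions allow linear elasticity in a composite body, by Korn's inequality, and heat conduction with a conductivity that is measurable in space and time. Taking $\alpha=\beta=0$ outside a subdomain localizes the control. Taking for $\gamma_i$ the positive and negative coordinate vectors gives two-sided state bounds on any set of nodes.

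We count operations on real numbers. Arithmetic, comparisons, elementary functions, memory accesses and the generation of uniform or normal random numbers have unit cost. The constants $C,c>0$ depend only on $n,m,\Omega$, the mesh regularity, $C_0,\lambda_A,N,M$ and the parameter $\Lambda$ below. The algorithms may use these constants.

**Theorem 2.1.** *Assume* (A1)–(A3) *and let $\varepsilon,p\in(0,1)$. There is a randomized algorithm which uses at most*
$$C\,n_h\Big(1+\frac{h^2}{\varepsilon^2}\Big)\log^C\Big(\frac{3}{h\varepsilon p}\Big)$$
*operations and, with probability at least $1-p$, returns $u\in U_h$ such that $\alpha\le u\le\beta$ and*
$$\|u-\bar u_h\|\le\varepsilon,\qquad|J_h(u)-J_h(\bar u_h)|\le\varepsilon^2,\qquad\gamma_i\cdot(Su)(\xi_i)\le b_i+\varepsilon^2\quad\forall i\in I .$$

For $\varepsilon\ge h$ this is, up to logarithms, the cost of writing down $u$. The theorem follows from a result on the problem for a correction $v$. Let $\mathcal V\subset U_h$ be a box which contains $0$ and is bounded by $2C_0$ in $L^\infty$. Given $\Lambda>0$, $d\in U_h$ with $\|d\|\le C$, and numbers $s_i\ge0$ with $\min_is_i=0$, we put
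$$\Phi(v)=(d,v)+\frac\Lambda2\|v\|^2+M\max_{i\in I}\{\gamma_i\cdot(Sv)(\xi_i)-s_i\}. \tag{2.2}$$
For $\delta,p\in(0,1]$ let $\ell=\log(3n_h/(\delta p))$. From now on, $X\lesssim Y$ means $X\le C\ell^CY$.

**Theorem 2.2.** *Assume* (A1) *and let $\xi_i,\gamma_i$ be as in* (A2). *With $\lesssim n_h+\kappa/\delta$ operations one can compute $\hat v\in\mathcal V$ such that, with probability at least $1-p$,*
$$\Phi(\hat v)\le\frac1{16}\min_{\mathcal V}\Phi+\delta .$$

This is proved in Sections 3 and 4.

*Proof of Theorem 2.1.* Add the trivial constraint with $\gamma_i=0$, $b_i=0$, and put
$$V_h(u)=\max_i\{\gamma_i\cdot(Su)(\xi_i)-b_i\},\qquad D(u)=J_h(u)+MV_h(u)-J_h(\bar u_h).$$
The function $D$ is convex. By (A3) and the strong convexity of the Lagrangian,
$$D(u)\ge\frac N2\|u-\bar u_h\|^2+V_h(u)\qquad\text{if }\alpha\le u\le\beta. \tag{2.3}$$
Given such a $u$, choose $\mathcal V=[\alpha-u,\beta-u]$, $d=\nabla J_h(u)$, a constant $\Lambda\ge N+\|S\|^2$ and $s_i=V_h(u)+b_i-\gamma_i\cdot(Su)(\xi_i)$. Then
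$$D(u+v)\le D(u)+\Phi(v)\le D(u+v)+\frac\Lambda2\|v\|^2.$$
Taking $v=\frac N{2\Lambda}(\bar u_h-u)$ and using (2.3), we find $\min\Phi\le-\frac N{4\Lambda}D(u)$. By Lemma 3.1(iv) below, $d$ and the $s_i$ can be computed with $\lesssim n_h$ operations so accurately that $\Phi$ changes by at most $\delta/2$. Theorem 2.2 then yields
$$D(u+\hat v)\le\Big(1-\frac N{64\Lambda}\Big)D(u)+2\delta .$$
Initially $D(u)\lesssim\kappa^{1/2}$, by (3.3). After $C\ell$ steps, each performed with failure probability $p/(C\ell)$, we have $D(u)\le C\delta$. The choice $\delta=c\varepsilon^2$ and (2.3) give the assertions. □

## 3. A multilevel representation of the control-to-state map

In this section and the next we may assume that the number of time steps is a power of two. Otherwise we append steps on which the controls are required to vanish.

For $r=1,\frac12,\frac14,\dots$ let $q_r$ be the largest power of two not exceeding $\max\{1,r^2/\tau\}$. A *cell of level $r$* is the product of a half-open dyadic subcube of $[0,1)^n$ of side $r$ and a dyadic block of $q_r$ time steps. The cells are nested, and their volume $\omega_r=r^nq_r\tau$ satisfies
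$$1/\omega_r\le Cn_h,\qquad r/\omega_r\le Chn_h,\qquad r^2/\omega_r\le C\kappa\qquad\text{for }r>h/2. \tag{3.1}$$
Functions are extended by zero outside $\Omega$, and $\Pi_r$ denotes averaging over the cells of level $r$.

We equip $Y_h$ with the Euclidean product $\langle\cdot,\cdot\rangle$ of the nodal values, divided by $n_h$. Its norm $|\cdot|$ is uniformly equivalent to $\|\cdot\|$. The distance $d_r$ of two unknowns with nodes $x,x'$ and steps $j,j'$ is $\max\{|x-x'|_\infty/r,\ |j-j'|/q_r\}$. Define $\mathbf A$ by $\langle\mathbf Ay,z\rangle=B(y,z)$ and put $R_r=(\mathrm{Id}+r^2\mathbf A)^{-1}$. From
$$B(y,y)\ge\lambda_A\|\nabla y\|^2+\frac\vartheta2\sum_j\|y^j-y^{j-1}\|_\Omega^2$$
and Poincaré's inequality we obtain
$$|R_r|\le1,\quad|R_1|\le1-c,\quad|\mathbf A^{-1}|\le C,\quad r\|\nabla R_rz\|+r^2|\mathbf AR_rz|\le C|z|. \tag{3.2}$$
The discrete Sobolev inequality on a single time step gives
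$$\|y\|_\infty^2\le C\ell\,\kappa\|\nabla y\|^2\qquad\forall y\in Y_h. \tag{3.3}$$

**Lemma 3.1.** *Under assumption* (A1) *the following hold.*

(i) *If $r>h/2$, a product of $k$ operators $R_\rho$ with levels $\rho\le r$ has matrix entries bounded by $2^k\exp(-c\,d_r)$.*

(ii) *$\|y-\Pi_\rho y\|\le C(\rho\|\nabla y\|+\rho^2|\mathbf Ay|)$ for all $y\in Y_h$ and all levels $\rho$.*

(iii) *Let $\rho>h/2$, $k\ge1$, and let $E$ be a set of unknowns of $d_\rho$-diameter at most $Ck$. Then $1_ER_\rho$ is the sum of an operator of rank at most $Ck^{n+1}$ and an operator of norm at most $1/2$.*

(iv) *The operators $\mathbf A^{-1}$ and $R_r$, $r>h/2$, and their transposes can be applied to $z$ with error $e^{-k}|z|$ in an expected number $\lesssim kn_h$ of operations.*

*Proof.* (i) We use the method of exponential weights of Combes and Thomas. Let $\psi$ be one of the functions $\pm\theta x_1/r,\dots,\pm\theta x_n/r$, $\pm\theta j/q_r$, and let $e^\psi$ act by nodal multiplication. We claim that, for a small constant $\theta>0$,
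$$B(e^{-\psi}y,e^\psi y)\ge-|y|^2/(2r^2). \tag{3.4}$$

Let $\psi$ depend on $x$. On each element $T$ we have $e^{\pm\psi}y=e^{\pm\psi_T}(y+w_\pm)$, with a constant $\psi_T$ and
$$\|w_\pm\|_T+h\|\nabla w_\pm\|_T\le C\theta(h/r)\|y\|_T .$$
The constant factors cancel. The forms $a_j$ therefore contribute at least
$$\lambda_A\|\nabla y\|^2-C\theta r^{-1}\|y\|\,\|\nabla y\|-C\theta^2r^{-2}\|y\|^2\ge-C\theta^2r^{-2}\|y\|^2 .$$
In the parabolic case, the time differences contribute at least
$$\sum_j\Big[\frac12\|y^j-y^{j-1}\|_\Omega^2-C\theta\frac hr\|y^j-y^{j-1}\|_\Omega\|y^j\|_\Omega\Big]\ge-C\theta^2\frac{h^2}{\tau r^2}\|y\|^2,$$
and $h^2\le\tau$. If $\psi$ depends on $j$, the left side of (3.4) differs from $B(y,y)$ by at most $C\theta\|y\|^2/(q_r\tau)\le C\theta r^{-2}\|y\|^2$. This proves (3.4). Hence $|e^\psi R_\rho e^{-\psi}|\le2$ for $\rho\le r$, and (i) follows.

(ii) Poincaré's inequality on cubes controls the averaging in space. Averaging in time occurs only if $q_\rho>1$, and then $q_\rho\tau\le\rho^2$. For $1\le i<q_\rho$, test the definition of $\mathbf Ay$ with the function equal to $w_j=y^{j+i}-y^j$ on the steps $j+1,\dots,j+i$ and zero elsewhere. This gives
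$$\|w_j\|_\Omega^2\le C\tau\sum_{j<j'\le j+i}\big(\|(\mathbf Ay)^{j'}\|_\Omega\|w_j\|_\Omega+\|\nabla y^{j'}\|_\Omega\|\nabla w_j\|_\Omega\big).$$
Summing over $j$, we get $\tau\sum_j\|w_j\|_\Omega^2\le C(\rho^4|\mathbf Ay|^2+\rho^2\|\nabla y\|^2)$. Averaging over $i$ bounds the deviation of $y$ from its block means.

(iii) Take $\rho'=c'\rho$ with a small dyadic constant $c'$. The elements adjacent to $E$ meet at most $Ck^{n+1}$ cells of level $\rho'$. On the subspace of those $z$ for which $R_\rho z$ has mean zero in all these cells, (ii) and (3.2) give
$$|1_ER_\rho z|\le C\|R_\rho z-\Pi_{\rho'}R_\rho z\|\le Cc'|z|\le|z|/2 .$$

(iv) We step forward or backward in time. The matrix of a step is uniformly bounded and coercive in the norm of a symmetric diagonally dominant matrix $\mathbf H$. Namely, $\mathbf H$ is $h^{n-2}$ times the componentwise Dirichlet graph Laplacian of the mesh, plus a nonnegative multiple of the identity. Damped Richardson iteration preconditioned with $\mathbf H$ thus contracts at a uniform rate, even if $\mathbf H^{-1}$ is applied with a small fixed relative error in the energy norm. By [23], such an application costs $s\log^Cs$ expected operations if $\mathbf H$ has $s$ nonzero entries. Errors are amplified by at most a power of $n_h$ during the time stepping. □

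The expected cost in (iv) can be made a fixed cost by restarting overlong computations. This multiplies the work by the logarithm of the inverse failure probability.

**Theorem 3.2.** *Assume* (A1). *With $\lesssim n_h$ operations and probability at least $1-p/2$, one can compute pairs $(f_\sigma,g_\sigma)\in Y_h\times U_h$, levels $r_\sigma>h/2$ and sets $D_\sigma$ with the following properties.*

(a) *$D_\sigma$ is a union of $\lesssim1$ cells of level $r_\sigma$, outside of which $f_\sigma$ and $g_\sigma$ vanish. Every point lies in $\lesssim1$ of these sets.*

(b) *$\|g_\sigma\|\lesssim1$, $\|\nabla f_\sigma\|\lesssim r_\sigma$, $\|f_\sigma\|_\infty\lesssim\kappa^{1/2}r_\sigma$, and $\|f_\sigma-\Pi_\rho f_\sigma\|\lesssim\rho$ for $\rho\le r_\sigma$.*

(c) *$\|Sv-\sum_\sigma(g_\sigma,v)f_\sigma\|_\infty\le\delta\|v\|$ for all $v\in U_h$.*

Writing $\omega_\sigma=\omega_{r_\sigma}$, we note that (a) and (3.1) imply
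$$\sum_\sigma\omega_\sigma\lesssim1,\qquad\sum_\sigma1\lesssim n_h,\qquad\sum_\sigma r_\sigma^2\lesssim\kappa. \tag{3.5}$$

*Proof.* Let $k=\lceil C_1\ell\rceil$. We call a quantity *negligible* if it is bounded by $C(n_h/p)^Ce^{-ck}$, with $C,c$ independent of $C_1$. By taking $C_1$ large, it becomes smaller than any prescribed power of $\delta/(3n_h)$. In view of inverse estimates, the choice of norm is then immaterial.

*Step 1: Separation of scales.* Let $P_r$ be the product of the operators $R_\rho^k$ over the levels $h/2<\rho\le r$. An empty product is the identity. Since $\mathbf A^{-1}(\mathrm{Id}-R_r)=r^2R_r$, telescoping gives
$$\mathbf A^{-1}=\sum_{r>h/2}W_r+\mathbf A^{-1}P_1,\qquad W_r=r^2\sum_{j=1}^kR_r^j\,P_{r/2}.$$
The last term is negligible by (3.2). By Lemma 3.1(i), so are the entries of $W_r$ at distance $d_r\ge Ck\ell$.

*Step 2: Local rank.* Let $Q$ be a cell of level $r$. We show that $W_r1_Q$ differs negligibly from an operator of rank at most $k'=\lceil Ck^{n+2}\rceil$. On the finest level this is clear, since $Q$ contains a bounded number of unknowns.

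Otherwise put $\rho=r/2$, and let $E$ be the set of unknowns within $d_\rho$-distance $Ck$ of $Q$. By Lemma 3.1(i), the operators $(\mathrm{Id}-1_E)R_\rho^j1_Q$, $j\le k$, are negligible. Thus $R_\rho^k1_Q$ differs negligibly from $(1_ER_\rho)^k1_Q$. Write $1_ER_\rho=X_0+X_1$ as in Lemma 3.1(iii). Then $(X_0+X_1)^k-X_1^k$ has rank at most $k\operatorname{rank}X_0$, and $|X_1^k|\le2^{-k}$. Finally, $W_r=W'R_\rho^k$ with $|W'|\le k$.

*Step 3: Computation.* For each cell we compute orthonormal vectors $e_{Q,1},e_{Q,2},\dots$, at most $k'$ in number and supported on the unknowns of $Q$. If $Q$ has at most $k'$ unknowns, we take its normalized nodal basis. For the other cells of level $r$, we apply $W_r^\top$ to one matrix $Z$ with $k'$ columns and independent standard normal entries. We restrict the result to $Q$ and orthonormalize its columns.

By Step 2, $X=1_QW_r^\top$ equals $XOO^\top$ up to a negligible error, where $O$ has $k'$ orthonormal columns and does not depend on $Z$. The square matrix $O^\top Z$ is standard normal. The distance of each of its columns from the span of the others is distributed as the modulus of a standard normal variable. Consequently, $Z$ and $(O^\top Z)^{-1}$ are bounded by $(3n_hk/p)^C$ for all cells, with probability at least $1-p/4$. In this event $X$ differs negligibly from $(XZ)(O^\top Z)^{-1}O^\top$, also when $XZ$ is replaced by its computed value. Hence, up to a negligible operator,
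$$W_r=\sum_{Q,j}\langle e_{Q,j},\cdot\rangle\,W_re_{Q,j}.$$

Each $W_re_{Q,j}$ is negligible outside the $Ck\ell$-neighborhood of $Q$ for $d_r$. We divide the cells of level $r$ into $\lesssim1$ groups, in each of which these neighborhoods are disjoint. For every group and every $j$, we apply $W_r$ to the sum of the $e_{Q,j}$ and restrict the result to the individual neighborhoods. This defines $f_\sigma$ for $\sigma=(r,Q,j)$.

Let $g_\sigma$ be the $L^2$-projection of $e_{Q,j}$ onto $U_h$, and let $D_\sigma$ be the union of the cells of level $r$ meeting the elements adjacent to the neighborhood. Then (a) and (c) hold. Up to a negligible error, $f_\sigma=r^2R_rz$ with $|z|\le k$. Thus (b) follows from (3.2), (3.3) and Lemma 3.1(ii). In total we have used $\lesssim1$ applications of the operators in Lemma 3.1(iv). □

## 4. The randomized iteration

We now prove Theorem 2.2. Put
$$\phi_\sigma(i)=\gamma_i\cdot f_\sigma(\xi_i),\qquad G_i=\sum_\sigma\phi_\sigma(i)g_\sigma,\qquad I_\sigma=\{i:\xi_i\in D_\sigma\}.$$
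By Theorem 3.2, $\|G_i\|^2\lesssim\kappa$. It suffices to prove Theorem 2.2 with $C\delta$ in place of $\delta$. We may therefore replace $\gamma_i\cdot(Sv)(\xi_i)$ by $(G_i,v)$ in (2.2).

Let $s_*\lesssim\kappa^{1/2}$ bound all $|(G_i,v)|$, $v\in\mathcal V$. Since some $s_i$ vanishes, replacing every $s_i$ by $\min\{s_i,2s_*\}$ does not change $\Phi$, and we do so. Let $v^*$ minimize $\Phi$ on $\mathcal V$ and put $\Delta=-\Phi(v^*)$. Then $0\le\Delta\lesssim\kappa^{1/2}$.

In this section, $T$ denotes a coordinate of $U_h$, that is, a space-time element together with a component. Its weight $|T|$ is the volume of the element.

*Proof of Theorem 2.2.* There are five steps. In the first four we describe and analyze one run, which depends on a parameter $\delta'$ with $\delta\le\delta'\lesssim\kappa^{1/2}$. In the last one we combine several runs.

*Step 1: Definition of the iteration.* Round each $s_i$ down to the nearest member $\tilde s_i$ of $\{0\}\cup\{2^j\delta'/M:j\ge0\}$. Then
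$$s_i/2-\delta'/M\le\tilde s_i\le s_i. \tag{4.1}$$
Indices with the same pair $(\gamma_i,\tilde s_i)$ form a *class*. There are $\lesssim1$ classes.

The iteration has a step size $\eta$ and a length $t_*$, both fixed below. It generates vectors $\Theta_t\in\mathbb R^I$, with $\Theta_1=0$, and probability vectors $\pi_t$ proportional to $\exp\Theta_t$. It also uses approximations $\tilde\Theta_t$, determined by the past, with $\|\tilde\Theta_t-\Theta_t\|_\infty\le1$. The associated probability vectors $\tilde\pi_t$ satisfy $\pi_t\le e^2\tilde\pi_t$. With $\Psi(v)=(d,v)+2\Lambda\|v\|^2$, let
$$v_t=\operatorname*{arg\,min}_{v\in\mathcal V}\Big\{t\Psi(v)+M\sum_{j<t}(G_{i_j},v)\Big\}=\operatorname{Proj}_{\mathcal V}\Big(-\frac1{4\Lambda}\Big(d+\frac Mt\sum_{j<t}G_{i_j}\Big)\Big). \tag{4.2}$$
Neither $v_t$ nor $\Theta_t$ will be formed explicitly. Let $k_0\lesssim1$ bound the number of sets $I_\sigma$ containing any one index. Step $t$ is as follows.

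1. Draw $i_t$ from $\pi_t$.
2. Independently, draw $\sigma$ with probability
$$P_t(\sigma)=\frac{\omega_\sigma}{2\sum_{\sigma'}\omega_{\sigma'}}+\frac{\tilde\pi_t(I_\sigma)}{2k_0}.$$
With the remaining probability put $X_t=0$ and skip item 3.
3. Among the $T$ with $g_\sigma(T)\ne0$, draw one with probability $p_\sigma(T)$ proportional to $|T|(g_\sigma(T)^2+\omega_\sigma^{-1})$. Put
$$\zeta=\frac{|T|\,g_\sigma(T)\,v_t(T)}{p_\sigma(T)},\qquad X_t(i)=\frac{\eta\zeta}{P_t(\sigma)}\,\phi_\sigma(i).$$
4. Put $\Theta_{t+1}(i)=\Theta_t(i)+X_t(i)+X_t(i)^2-\eta\tilde s_i$.

Terms with $g_\sigma=0$ are discarded beforehand. The normalizing sum of $p_\sigma$ is $\lesssim1$, and $\mathcal V$ is bounded. Hence, given the past and $\sigma$,
$$\mathbb E\zeta=(g_\sigma,v_t),\qquad\mathbb E\zeta^2\lesssim\|v_t\|_{L^2(D_\sigma)}^2,\qquad|\zeta|\lesssim\omega_\sigma^{1/2}. \tag{4.3}$$
Let $\mathbb E_t$ denote expectation conditioned on the steps before $t$. Since $P_t(\sigma)\gtrsim\omega_\sigma+\pi_t(I_\sigma)$, Theorem 3.2 and (3.1) give
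$$\mathbb E_tX_t(i)=\eta(G_i,v_t),\qquad\frac{\eta|\zeta|}{P_t(\sigma)}\|f_\sigma\|_\infty\lesssim\eta\kappa^{1/2}r_\sigma\omega_\sigma^{-1/2}\lesssim\eta\kappa,$$
$$\mathbb E_t\sum_i\pi_t(i)X_t(i)^2\lesssim\eta^2\kappa\sum_\sigma\frac{\pi_t(I_\sigma)}{P_t(\sigma)}\|v_t\|_{L^2(D_\sigma)}^2\lesssim\eta^2\kappa\|v_t\|^2 .$$
We can therefore fix $\eta=(C\ell^C\kappa)^{-1}$ so that
$$\frac{\eta|\zeta|}{P_t(\sigma)}\|f_\sigma\|_\infty\le\frac12,\qquad\eta\tilde s_i\le\frac14,\qquad6\,\mathbb E_t\sum_i\pi_t(i)X_t(i)^2\le\frac{\eta\Lambda}{2M}\|v_t\|^2. \tag{4.4}$$

*Step 2: Decrease of the objective.* Put
$$\bar v=\frac1{t_*}\sum_{t\le t_*}v_t,\qquad R^2=\frac1{t_*}\sum_{t\le t_*}\|v_t\|^2,\qquad Y=(d,\bar v)+\frac\Lambda2R^2+M\max_i\{(G_i,\bar v)-s_i\}.$$
Then $Y\ge\Phi(\bar v)\ge-\Delta$. We claim that, for $t_*=\lceil C\ell^C\kappa/\delta'\rceil$ with $C$ large,
$$\mathbb EY+\Lambda\,\mathbb ER^2\le-\Delta/4+\delta'. \tag{4.5}$$

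For $|x|\le1/2$ and $0\le s\le1/4$, the inequality $e^z\le1+z+z^2$, valid for $z\le1$, yields
$$e^{x+x^2-s}\le1+x+6x^2-s/2 .$$
Thus $Z_t=\sum_i\exp\Theta_t(i)$ satisfies, by (4.4),
$$\mathbb E_t\log\frac{Z_{t+1}}{Z_t}\le\eta\,\mathbb E_t\Big[(G_{i_t},v_t)-\frac{\tilde s_{i_t}}2+\frac\Lambda{2M}\|v_t\|^2\Big].$$
On the other hand, $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. It follows that, for each $i$,
$$\exp\Big(\eta\sum_{j\le t}[(G_i,v_j)-\tilde s_i]-\Theta_{t+1}(i)\Big)$$
is a supermartingale starting at one. By Jensen's inequality, the maximum over $i$ of its exponent has expectation at most $\log|I|$. Since $\Theta_t(i)\le\log Z_t$ and $Z_1=|I|$, we obtain
$$\mathbb E\max_i\sum_t[(G_i,v_t)-\tilde s_i]\le\frac{2\log|I|}\eta+\mathbb E\sum_t\Big[(G_{i_t},v_t)-\frac{\tilde s_{i_t}}2+\frac\Lambda{2M}\|v_t\|^2\Big]. \tag{4.6}$$

Next let $m_t$ be the minimum on $\mathcal V$ of $t\Psi+M\sum_{j\le t}(G_{i_j},\cdot)$. The function minimized in (4.2) exceeds its minimum by at least $2\Lambda t\|v-v_t\|^2$. Therefore
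$$m_t\ge m_{t-1}+\Psi(v_t)+M(G_{i_t},v_t)-\frac{M^2\|G_{i_t}\|^2}{8\Lambda t}.$$
Summing, and testing $m_{t_*}$ with $w=v^*/4\in\mathcal V$, we find
$$\sum_t[\Psi(v_t)+M(G_{i_t},v_t)]\le\sum_t[\Psi(w)+M(G_{i_t},w)]+C\ell^C\kappa\log(1+t_*). \tag{4.7}$$
The factor $1/4$ compensates for both the rounding and the enlarged quadratic term. Indeed, by (4.1),
$$\Psi(w)+M\big[(G_i,w)-\tilde s_i/2\big]\le\frac14\Phi(v^*)+\frac{\delta'}2\qquad\forall i\in I.$$
We add $M$ times (4.6) to the expectation of (4.7), use $\tilde s_i\le s_i$ and divide by $t_*$. This proves (4.5). In particular,
$$\mathbb ER^2\le C\delta'\qquad\text{if }\Delta\le96\,\delta'. \tag{4.8}$$

*Step 3: Cost of the iteration.* We store the coefficients $\sum_{j<t}\phi_\sigma(i_j)$, together with their histories. Only $\lesssim1$ of them change in a step. By (4.2), any present or past value $v_t(T)$ can then be evaluated with $\lesssim1$ operations. Similarly, we store the coefficients in
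$$\Theta_t=\sum_\sigma\big(c_{t,\sigma}\phi_\sigma+c'_{t,\sigma}\phi_\sigma^2\big)-\eta(t-1)\tilde s,$$
so that each entry of $\Theta_t$ costs $\lesssim1$ operations. It remains to provide $\tilde\Theta_t$ and the samples.

Order $I$ by classes, and within each class so that the indices in any cell of level $r>h/2$ are consecutive. Then $I_\sigma$ is a union of $\lesssim1$ intervals. We keep $\tilde\Theta_t$ in a balanced binary tree whose vertices store a common factor and the sum of the weights $\exp\tilde\Theta_t(i)$ below them. Adding a constant on an interval, summing the weights of an interval and drawing from $\tilde\pi_t$ each cost $C\ell$ operations.

To draw from $\pi_t$, we draw $i$ from $\tilde\pi_t$ and accept it with probability $\exp(\Theta_t(i)-\tilde\Theta_t(i)-1)\ge e^{-2}$. The second part of $P_t$ is realized by drawing $i$ from $\tilde\pi_t$ and then each $\sigma$ with $i\in I_\sigma$ with probability $1/k_0$. The other distributions are tabulated in advance. The term $\eta\tilde s$ is subtracted exactly, with one interval update per class.

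For the remaining terms we use representations $\phi_\sigma=\sum_Ja_J1_J$ by intervals $J\subset I_\sigma$, in which each index is covered $\lesssim1$ times and
$$\sum_J|a_J|\lesssim hn_h\,\omega_\sigma^{1/2}. \tag{4.9}$$
To obtain them, fix a class and put $f=\gamma\cdot f_\sigma$, where $\gamma$ is the vector of the class. With $r_0\in(h/2,h]$ the finest level, evaluate at the points $\xi_i$ the identity
$$f=\Pi_{r_\sigma}f+\sum_{r_0\le\rho<r_\sigma}(\Pi_\rho f-\Pi_{2\rho}f)+(f-\Pi_{r_0}f).$$
The first term contributes $\lesssim\kappa^{1/2}$ to (4.9). The term of level $\rho$ is constant on $\lesssim\omega_\sigma/\omega_\rho$ cells and has $L^2$-norm $\lesssim\rho$, so it contributes $\lesssim\omega_\sigma^{1/2}\rho/\omega_\rho$. The last term is represented by singletons. By an inverse estimate, it contributes at most $Chn_h\|\nabla f\|_{L^1}$. Now (4.9) follows from (3.1) and Theorem 3.2(b).

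The same construction applies to $\phi_\sigma^2$, with an additional factor $2\|f_\sigma\|_\infty$ in (4.9), because
$$\|f^2-\Pi_\rho(f^2)\|\le\|f^2-(\Pi_\rho f)^2\|\le2\|f\|_\infty\|f-\Pi_\rho f\| .$$
All these representations and tables cost $\lesssim n_h\sum_\sigma\omega_\sigma\lesssim n_h$ operations.

Let $k_1\lesssim1$ bound the total number of intervals, in all representations, that contain any one index. Each interval keeps its own copy $\tilde c$ of the coefficient $c$ of its function, and enters $\tilde\Theta_t$ as $\tilde c\,a_J1_J$. We reset $\tilde c=c$ only when $|a_J|\,|c-\tilde c|>1/k_1$. This ensures $\|\tilde\Theta_t-\Theta_t\|_\infty\le1$. Two heaps per function, containing the upper and lower thresholds, locate each necessary reset in $C\ell$ operations.

An interval is reset at most $k_1|a_J|\sum_t|c_{t+1}-c_t|$ times. By the first inequality in (4.4), the resulting bound for $\phi_\sigma^2$ does not exceed the one for $\phi_\sigma$. By (4.3), (4.9) and (3.5), the expected number of resets is thus
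$$\lesssim\eta hn_h\,\mathbb E\sum_t\sum_\sigma\omega_\sigma^{1/2}\|v_t\|_{L^2(D_\sigma)}\lesssim\eta t_*\,hn_h\,\mathbb ER .$$
If $\Delta\le96\delta'$, then by (4.8) this is
$$\lesssim hn_h/\sqrt{\delta'}=(n_h\kappa/\delta')^{1/2}\le n_h+\kappa/\delta' .$$
In this case the expected cost of the whole iteration is $\lesssim n_h+\kappa/\delta'$.

*Step 4: Recovery of the average.* Computing $\bar v$ directly would cost $n_ht_*$. We sample it instead, conditioning on the completed iteration. A *sample at $T$* is $v_t(T)$, with an independent uniformly distributed $t\le t_*$. Let
$$E_\sigma=\sum_{g_\sigma(T)\ne0}\frac{|T|}{t_*}\sum_tv_t(T)^2,\qquad\text{so that}\quad\sum_\sigma E_\sigma\lesssim R^2.$$
First take $\lceil t_*|T|\rceil$ samples at every $T$, and form from their squares the unbiased estimates $\hat E_\sigma$. The variable $t_*\hat E_\sigma$ is a sum of independent terms with values in $[0,C]$. By Chernoff's inequality,
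$$t_*E_\sigma\lesssim t_*\hat E_\sigma+1\qquad\forall\sigma, \tag{4.10}$$
except with probability $e^{-C_2\ell}$, where $C_2$ is any fixed constant. Put
$$k_\sigma=\frac{t_*r_\sigma^2}\kappa(t_*\hat E_\sigma+1),\qquad k(T)=\Big\lceil|T|\Big(t_*+\sum_\sigma k_\sigma g_\sigma(T)^2\Big)\Big\rceil,$$
and let $\hat v(T)$ be the mean of $k(T)$ new samples at $T$. Then $\hat v\in\mathcal V$, its conditional mean is $\bar v$, and the conditional mean of $\|\hat v\|^2$ is at most $R^2$.

Given the first samples, $(g_\sigma,\hat v-\bar v)$ is a sum of independent centered terms. Its variance is at most $E_\sigma/k_\sigma$, and each term is bounded by $C(t_*k_\sigma)^{-1/2}$. Under (4.10), Bernstein's inequality gives
$$|(g_\sigma,\hat v-\bar v)|\lesssim\frac{\kappa^{1/2}}{t_*r_\sigma}\qquad\forall\sigma,$$
again except with probability $e^{-C_2\ell}$. By Theorem 3.2(a) and (b), this implies $\max_i|(G_i,\hat v-\bar v)|\lesssim\kappa/t_*$. On the exceptional events we use the bound $2s_*$. None of the constants in these estimates depends on $t_*$. Choosing first $C_2$ and then the constant in $t_*$ large, we deduce from (4.5) that
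$$\mathbb E\Phi(\hat v)\le\mathbb EY+\delta'\le-\Delta/4+2\delta'. \tag{4.11}$$
By (3.5), the expected number of samples is $\lesssim n_h+t_*+t_*^2\,\mathbb ER^2/\kappa$. If $\Delta\le96\delta'$, this is $\lesssim n_h+\kappa/\delta'$.

*Step 5: Conclusion.* We stop a run when its cost exceeds 14 times the bound obtained for the expected cost. Suppose that $\Delta\le96\delta'$. Since $\Phi(\hat v)+\Delta\ge0$, Markov's inequality and (4.11) show that, with probability at least $\frac17-\frac1{14}$, the run finishes and
$$\Phi(\hat v)\le-\Delta/8+3\delta' .$$
We perform $C\ell$ independent runs for each $\delta'=2^j\delta$, $j\ge0$, up to the a priori bound for $\Delta$. Among their results and $0$, we return the one with the least value of $\Phi$. Each evaluation of $\Phi$ costs $\lesssim n_h$.

If $\Delta\le96\delta$, the runs with $\delta'=\delta$ give the assertion. Otherwise one of the parameters satisfies $48\delta'\le\Delta\le96\delta'$, and a successful run for it gives $\Phi(\hat v)\le-\Delta/16$. □

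## 5. On the semilinear elliptic problem

In this section $n\in\{2,3\}$, $m=1$, and we are in the elliptic case. We consider the following case of the problem in [7]:
$$(\mathrm P)\quad\begin{cases}\min J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\|u\|^2,\\ u\in\mathcal U=\{u\in L^2(\Omega):\alpha\le u\le\beta\},\qquad a\le y_u\le b\ \text{ on }K,\end{cases}$$
where $Ay_u+a_0(x,y_u)=u$ in $\Omega$ and $y_u=0$ on $\Gamma$.

**(A4)** $Ay=-\sum\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$. The numbers $N>0$ and $\alpha<\beta$ are constants, $K\subset\bar\Omega$ is compact, and $a<b$ belong to $C(K)$. The Carathéodory functions $a_0$ and $L$ are of class $C^2$ in $y$. Their second derivatives are bounded and Lipschitz for $y$ in bounded sets, uniformly in $x$. Moreover, $\partial_ya_0\ge0$, the functions $a_0(\cdot,0)$ and $\partial_ya_0(\cdot,0)$ are bounded, $L(\cdot,0)\in L^1(\Omega)$ and $\partial_yL(\cdot,0)\in L^2(\Omega)$.

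By [7], Theorems 3.1 and 3.3, the maps $J$ and $u\mapsto y_u\in C(\bar\Omega)$ are of class $C^2$ on $L^2(\Omega)$. The derivative $z_{u,v}$ of the state in the direction $v$ solves $Az+\partial_ya_0(x,y_u)z=v$ with zero boundary values. It depends compactly on $v$. The formulas given there show that the second derivatives are bounded on $\mathcal U$ and, apart from the term $N\|v\|^2$, are continuous quadratic functions of $z_{u,v}\in C(\bar\Omega)$.

For a measure $\mu\in M(K)$ we put
$$\chi(\mu)=\sup_{a\le z\le b}\int_Kz\,d\mu,\qquad\mathcal L(u,\mu)=J(u)+\int_Ky_u\,d\mu-\chi(\mu),$$
where $z$ ranges over $C(K)$. Primes denote derivatives in $u$. A *multiplier* at a feasible control $\bar u$ with state $\bar y$ is a measure $\mu$ with $\mathcal L(\bar u,\mu)=J(\bar u)$ and $\mathcal L'(\bar u,\mu)(u-\bar u)\ge0$ for all $u\in\mathcal U$.

Given a multiplier $\bar\mu$, the critical cone $C_{\bar u}$ of [7] consists of the $v\in L^2(\Omega)$ such that

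- $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $\mathcal L'(\bar u,\bar\mu)v=0$;
- on $K$, $z_{\bar u,v}\ge0$ where $\bar y=a$ and $z_{\bar u,v}\le0$ where $\bar y=b$, and $\int_Kz_{\bar u,v}\,d\bar\mu=0$.

**(A5)** The control $\bar u$ is feasible and has a multiplier $\bar\mu$ with $\|\bar\mu\|<M$. For every multiplier $\mu$ at $\bar u$, we have $\mathcal L''(\bar u,\mu)v^2>0$ on $C_{\bar u}\setminus\{0\}$.

If the multiplier is unique, for which [7], Section 5, gives criteria, this is the sufficient condition (3.19) of that paper.

Let $K_h\subset K$ be finite, with a bounded number of points per element. Put $V(y)=\max_K\max\{0,y-b,a-y\}$, and define $V^h$ in the same way with $K_h$. Let $\mathcal S$ be the Dirichlet solution operator of $A$ and $\mathcal S_h$ its Galerkin approximation. Fix $C_*\ge1$ with $\|A(y_u+z_{u,w-u})\|_\infty\le C_*$ for all $u,w\in\mathcal U$.

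**(A6)** The consistency error
$$e_h=\sup_{\|f\|_\infty\le C_*}\big\{\|\mathcal Sf-\mathcal S_hf\|_\infty+V(\mathcal Sf)-V^h(\mathcal Sf)\big\}$$
tends to zero with $h$. Element integrals involving $a_0$, $\partial_ya_0$ and $\partial_yL$ count as one operation each.

The constants may now depend on the data of (P) and on $\bar u$.

**Theorem 5.1.** *Assume* (A4)–(A6). *There are $\varrho_0,h_0>0$ with the following property. Let $h\le h_0$, $p\in(0,1)$, and let $u_0\in U_h\cap\mathcal U$ satisfy $\|u_0-\bar u\|\le\varrho_0$. Starting from $u_0$, a randomized algorithm computes, with at most $Ch^{-n}\log^C(3/(hp))$ operations and probability at least $1-p$, a control $u\in U_h\cap\mathcal U$ such that*
$$\|u-\bar u\|^2+|J(u)-J(\bar u)|+V(y_u)\le C(h^2+e_h).$$

**Remark 5.2.** For the Laplacian on a rectangle, with $K=\bar\Omega$, constant $a,b$ and $K_h$ the set of nodes, we have $e_h\le Ch^2|\log h|^2$. This follows from the $W^{2,q}$-estimate with constant $Cq$ and the maximum norm stability in [22]. Then $\|u-\bar u\|\le Ch|\log h|$. Rates of this size are familiar from [6,10,15]; the point of the theorem is the operation count.

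Put $F(u)=J(u)+MV(y_u)=\max_{\|\mu\|\le M}\mathcal L(u,\mu)$ and
$$\begin{aligned}F_u(w)&=J(u)+J'(u)(w-u)+\frac\Lambda2\|w-u\|^2+MV(y_u+z_{u,w-u})\\&=\max_{\|\mu\|\le M}\Big\{\mathcal L(u,\mu)+\mathcal L'(u,\mu)(w-u)+\frac\Lambda2\|w-u\|^2\Big\}.\end{aligned} \tag{5.1}$$
We fix $\Lambda$ so large that $F(w)\le F_u(w)$ for $u,w\in\mathcal U$. By the minimax theorem, minimization over $w\in\mathcal U$ or $w\in U_h\cap\mathcal U$ can be interchanged with the maximum in (5.1), and this maximum is attained. We write
$$D(u)=F(u)-F(\bar u),\qquad\Delta(u)=F(u)-\min_{\mathcal U}F_u .$$

**Lemma 5.3.** *Under* (A4) *and* (A5) *there is $\varrho_1>0$ such that*
$$c\|u-\bar u\|^2\le D(u)\le C\Delta(u)\qquad\text{if }u\in\mathcal U,\ \|u-\bar u\|\le\varrho_1 .$$
*Moreover, $\Delta(u)\to0$ as $u\to\bar u$ in $\mathcal U$.*

*Proof.* The last assertion follows by taking $\mu=\bar\mu$ in (5.1). For the others, consider $u_k\to\bar u$ in $\mathcal U$ with $\rho_k=\|u_k-\bar u\|>0$ and $v_k=(u_k-\bar u)/\rho_k\rightharpoonup v$. We have
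$$D(u_k)\ge(M-\|\bar\mu\|)V(y_{u_k})+\rho_k\mathcal L'(\bar u,\bar\mu)v_k+\frac{\rho_k^2}2\big(\mathcal L''(\bar u,\bar\mu)v_k^2+o(1)\big). \tag{5.2}$$
Suppose that $D(u_k)\le o(\rho_k)$. The first two terms on the right are nonnegative, so both are $o(\rho_k)$. The same is then true of $F(u_k)-\mathcal L(u_k,\bar\mu)$, and hence of $\int_K(y_{u_k}-\bar y)\,d\bar\mu$. Since $(y_{u_k}-\bar y)/\rho_k\to z_{\bar u,v}$ uniformly, we get $v\in C_{\bar u}$. Thus, for every multiplier $\mu$,
$$\lim_k\mathcal L''(\bar u,\mu)v_k^2=\mathcal L''(\bar u,\mu)v^2+N(1-\|v\|^2)>0. \tag{5.3}$$
Together with (5.2), this excludes $D(u_k)\le\rho_k^2/k$ and proves the first inequality.

If the second fails, there is a sequence as above with $\Delta_k:=\Delta(u_k)=o(D(u_k))$. Let $\mu_k$ be a maximizer in the minimax formula for $\min_{\mathcal U}F_{u_k}$. Then
$$0\le F(u_k)-\mathcal L(u_k,\mu_k)\le\Delta_k,\qquad\mathcal L'(u_k,\mu_k)(w-u_k)+\frac\Lambda2\|w-u_k\|^2\ge-\Delta_k\quad\forall w\in\mathcal U. \tag{5.4}$$
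Along a subsequence, $\mu_k$ converges weakly-$*$ to some $\mu$. Since $\chi$ is lower semicontinuous, (5.4) shows that $\mu$ is a multiplier at $\bar u$.

Insert $w=u_k+t(\bar u-u_k)$, $0<t\le1$, in (5.4), and expand the right side of $F(\bar u)\ge\mathcal L(\bar u,\mu_k)$ around $u_k$. We obtain
$$D(u_k)\le\Big(1+\frac1t\Big)\Delta_k+\frac{\rho_k^2}2\big(\Lambda t-\mathcal L''(\bar u,\mu)v_k^2+o(1)\big).$$
Here $\mu_k$ could be replaced by $\mu$ because the second derivative of the state in the direction $v_k$ converges uniformly. It follows that $D(u_k)=O(\rho_k^2)$, so (5.3) applies. For small fixed $t$ and large $k$ we then get $D(u_k)\le(1+1/t)\Delta_k$, a contradiction. □

The next lemma is a nonlocal form of the truncation argument by which Casas and Tröltzsch proved $H^1$-regularity in [7], Theorem 4.3.

**Lemma 5.4.** *Under* (A4), *$\min_{U_h\cap\mathcal U}F_u\le\min_{\mathcal U}F_u+Ch^2$ for all $u\in U_h\cap\mathcal U$.*

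*Proof.* Let $\mu$ be a maximizer in the minimax formula for the left side. Then $\mathcal L'(u,\mu)v=(\varphi+Nu,v)$, where the adjoint state $\varphi$ is the Green potential, for $A^*$, of a measure $\nu$ with $\|\nu\|\le C$. The expression in braces in (5.1) is minimized on $\mathcal U$ by
$$w=\operatorname{Proj}_{[\alpha,\beta]}\big(u-(\varphi+Nu)/\Lambda\big).$$
Comparing with the elementwise mean $w_h$ of $w$, we see that the difference of the two minima is at most $(\varphi,w_h-w)$.

Let $H$ be the convex function with $H(0)=0$ and $H'=\operatorname{Proj}_{[-k,k]}$, where $k=\Lambda(\beta-\alpha)+N\max\{|\alpha|,|\beta|\}$. On each element, $w$ is a $1/\Lambda$-Lipschitz function of $H'(\varphi)$. With
$$E(x,x')=H(\varphi(x'))-H(\varphi(x))-H'(\varphi(x))(\varphi(x')-\varphi(x))\ge0,$$
symmetrization in $x,x'$ gives
$$(\varphi,w_h-w)\le\frac1\Lambda\sum_T\frac1{|T|}\iint_{T\times T}E\,dx\,dx' .$$

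Extend $\varphi$ by zero and $A^*$ by $-\Delta$ to $\mathbb R^n$, and let $P_t$ be the heat semigroup of this operator. Its kernel has integral one in each variable. By Aronson's lower bound [2], it is at least $ct^{-n/2}$ for $|x-x'|^2\le t$. With $t=h^2$, the last sum is therefore bounded by
$$C\iint P_t(x,x')E(x,x')\,dx\,dx'=C\int H'(\varphi)(\varphi-P_t\varphi)\,dx\le Ck\|\varphi-P_t\varphi\|_{L^1}.$$
It remains to show that $\|\varphi-P_t\varphi\|_{L^1}\le2t\|\nu\|$. By linearity we may assume $\nu\ge0$. The Dirichlet semigroup $P_t^\Omega$ is dominated by $P_t$, so
$$\varphi-P_t\varphi\le\varphi-P_t^\Omega\varphi=\int_0^tP_s^\Omega\nu\,ds .$$
The right side is nonnegative with integral at most $t\|\nu\|$, and the left side has integral zero. □

*Proof of Theorem 5.1.* We describe one step, starting from $u\in U_h\cap\mathcal U$. Truncate the argument $y$ of $a_0$ at the level $1+\sup_{w\in\mathcal U}\|y_w\|_\infty$, and let $y_h$ be the Galerkin state for the truncated equation. This equation is strongly monotone and Lipschitz. The preconditioned iteration of Lemma 3.1(iv) therefore computes $y_h$, up to any fixed power of $h$, with $\lesssim h^{-n}$ operations.

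For a difference quotient $c_0$ of the truncated nonlinearity, $0\le c_0\le C$, we have
$$(\mathrm{Id}+\mathcal Sc_0)(y_h-y_u)=(\mathcal S_h-\mathcal S)\big(u-a_0(\cdot,y_h)\big).$$
The operator on the left has the inverse $\mathrm{Id}-(A+c_0)^{-1}c_0$, which is uniformly bounded in $L^\infty(\Omega)$. Hence $\|y_h-y_u\|_\infty\le Ce_h$, and the truncation is inactive for small $h$.

Let $S$ be the Galerkin solution operator of $A+\partial_ya_0(\cdot,y_h)$. It satisfies (A1). The same argument gives $\|Sv-z_{u,v}\|_\infty\le Ce_h(1+\|Sv\|_\infty)$ for $u+v\in\mathcal U$, and so $\|Sv-z_{u,v}\|_\infty\le Ce_h$ for small $h$. Consequently, the function
$$\Phi(v)=N(u,v)+(\partial_yL(\cdot,y_h),Sv)+\frac\Lambda2\|v\|^2+M\big[V^h(y_h+Sv)-V^h(y_h)\big]$$
differs from $F_u(u+v)-F(u)$ by at most $Ce_h$. On $U_h$ it has the form (2.2), with $\gamma_i\in\{0,\pm1\}$. Its data can be computed with an additional error $h^2$.

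Apply Theorem 2.2 with $\delta=h^2$ and put $u^+=u+\hat v$. By Lemma 5.4,
$$F(u^+)\le F_u(u^+)\le F(u)-\frac1{16}\Delta(u)+C(h^2+e_h). \tag{5.5}$$
Since $F_u$ is strongly convex, we also have $\|u^+-u\|^2\le C(\Delta(u)+h^2+e_h)$.

By Lemma 5.3, there is $\varrho_2\le\varrho_1/2$ such that $\|u-\bar u\|\le\varrho_2$ implies $\|u^+-\bar u\|\le\varrho_1$ for small $h$. With the constant $c$ of that lemma, consider the set of $u\in\mathcal U$ with $\|u-\bar u\|\le\varrho_1$ and $D(u)\le c\varrho_2^2$. It is a neighborhood of $\bar u$ in $\mathcal U$ and lies in the ball of radius $\varrho_2$. For $u\in U_h$ in this set, (5.5) and Lemma 5.3 give
$$D(u^+)\le(1-\theta)D(u)+C(h^2+e_h),$$
with $\theta\in(0,1)$ independent of $h$. For small $h$ the iterates therefore remain in the set. After $C\log(3/h)$ steps, among which we divide the failure probability, we have $D(u)\le C(h^2+e_h)$.

Lemma 5.3 now bounds $\|u-\bar u\|^2$. As in (5.2),
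$$(M-\|\bar\mu\|)V(y_u)\le D(u)+C\|u-\bar u\|^2 .$$
The identity $J(u)-J(\bar u)=D(u)-MV(y_u)$ completes the proof. □
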